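\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\prog}{\operatorname{prog}}
\newcommand{\Bin}{\operatorname{Bin}}
\begin{document}

\title{The Optimal Iteration Complexity of Coded Decentralized Learning with Stragglers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study \textit{decentralized learning} of smooth, strongly convex losses on $n$ devices, each of which straggles with probability $p$ in every iteration. The gradient coding method GOCO is known to converge at rate $1/\sqrt T$ up to a non-vanishing error. Even without stragglers, the best available upper and lower bounds agree only up to logarithmic factors. We propose an \underline{a}ccelerated variant, A-GOCO, which reaches accuracy $\varepsilon$ in
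\[
O\Big(\frac1{1-p}\Big[\frac{\sigma^2}{n\mu\varepsilon}+\sqrt{\frac\kappa\rho}\,\big(A+\Lambda\min\{A,\Lambda\}\big)\Big]\Big),\qquad
A=\ln\frac\Delta\varepsilon,\quad \Lambda=\ln\Big(e+\frac{\rho\sigma^2}{\sqrt\kappa\,\mu\varepsilon}\Big),
\]
iterations. Here $\mu$ is the strong convexity constant, $\kappa$ the condition number, $\rho$ the spectral gap, $\sigma^2$ the variance of the encoded gradients and $\Delta$ the initial error. We prove a lower bound for zero-respecting methods that matches this expression up to a universal constant. In particular, the sum of the classical statistical and communication lower bounds cannot be attained, even for $p=0$. We also show that the original GOCO converges at rate $\ln T/T$ with no residual error.
\end{abstract}

\section{Introduction}
When a model is trained on many edge devices, a central server may be too costly or simply unavailable. Decentralized learning (DEL) replaces the server by exchanges between neighbors in a communication graph. The training time then depends on the conditioning of the loss, the gradient noise and the connectivity of the graph. It also depends on stragglers, that is, devices that temporarily fail to compute or transmit.

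Gradient coding (GC) counters stragglers by storing training data redundantly. With a server, the full gradient can be recovered exactly \cite{tandon}, or approximately as in stochastic gradient coding \cite{bitar}. Li and Skoglund \cite{goco} carried the latter scheme over to DEL and called the resulting method GOCO. Their main theorem gives an error of approximately $O(1/\sqrt T)$ after $T$ iterations for strongly convex losses. The underlying inequality contains a term that does not vanish with $T$, and this term is neglected by taking the strong convexity constant $\mu$ to be large. The theorem also assumes gradients bounded on all of $\mathbb R^d$, which strongly convex losses do not have.

Much more is known without stragglers. Decentralized stochastic gradient descent has leading term $\sigma^2/(n\mu\varepsilon)$, up to logarithms \cite{koloskova}. With exact gradients, $\Theta(\sqrt{\kappa/\rho}\,\ln(1/\varepsilon))$ communication rounds are necessary and sufficient \cite{scaman,kovalev,lilin}. Accelerated stochastic methods \cite{rogozin,sunyuan,kluger} aim at the sum of these two terms,
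\begin{align}\label{classical}
\frac{\sigma^2}{n\mu\varepsilon}+\sqrt{\frac\kappa\rho}\,\ln\frac\Delta\varepsilon .
\end{align}
The best results we know of are those of Sun and Yuan \cite{sunyuan} and of Kluger, Attia and Koren \cite{kluger}, which reach \eqref{classical} up to additional logarithmic factors. On the side of lower bounds, Tyurin and Richt\'arik \cite{tyurin} combine gradient noise with propagation delays for nonconvex losses. Their bound loses a factor $\ln n$, which is the size of the effect studied here. Yarmoshik and Klimenko \cite{yarmoshik} use expanders to obtain an extra logarithm in a different setting, with time-varying graphs and nonuniformly convex losses.

In this paper, we determine the worst-case iteration complexity in the straggler model of \cite{goco} up to a universal constant. Theorem~\ref{th:upper} gives the upper bound for a new method, A-GOCO, on every connected graph and for every data allocation. Stragglers cost only the factor $1/(1-p)$, whatever the degrees of the graph. Theorem~\ref{th:lower} gives the matching lower bound for zero-respecting methods. It contains a term that is missing from \eqref{classical}, so the logarithmic overhead of earlier methods can be reduced but not removed. To our knowledge, both bounds are new already without stragglers and without redundancy. Finally, Theorem~\ref{th:goco} sharpens the main theorem of \cite{goco} for the unmodified GOCO.

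\section{System Model}
We use the setting of \cite{goco}. The training data consist of subsets $\mathcal D_1,\dots,\mathcal D_m$, and $n\ge2$ devices seek the minimizer $\mb x^*\in\mathbb R^d$ of
\begin{align}
f(\mb x)=\frac1m\sum_{k=1}^m f_k(\mb x),\qquad f_k(\mb x)=\E_{\xi_k\sim\mathcal D_k}F_k(\mb x,\xi_k).
\end{align}
We write $f^*=f(\mb x^*)$. All devices start from the same point, which we take to be $\mb 0$.

Let $s_{i,k}=1$ if device $i$ stores $\mathcal D_k$, and $s_{i,k}=0$ otherwise. Subset $k$ is stored $d_k=\sum_is_{i,k}\ge1$ times. The loads $a_i=\sum_ks_{i,k}/d_k$ have mean $m/n$, and their extreme values are denoted by $a_{\min}$ and $a_{\max}$. The allocation is \emph{pair-wise balanced} if $\sum_is_{i,k}s_{i,k'}=d_kd_{k'}/n$ for $k\ne k'$. This is assumed in \cite{goco}, but we do not need it. The allocation is \emph{regular} if all $d_k$ equal some $d_0$ and each device stores $m_0=md_0/n$ subsets.

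The communication graph is given by the positive entries of a symmetric doubly stochastic matrix $\mb W=(w_{ij})$. We let $\rho=1-|\lambda_2(\mb W)|>0$, where $\lambda_2(\mb W)$ is the eigenvalue of second largest modulus, and $\beta=\|\mb I-\mb W\|_2$.

In iteration $t$, device $i$ is a nonstraggler ($I_i^t=1$) with probability $q=1-p>0$ and a straggler ($I_i^t=0$) otherwise, independently over $i$ and $t$. A nonstraggler may choose one point, compute one stochastic gradient there for each subset it stores, and then send messages to its neighbors. Messages arrive by the end of the iteration. A straggler only receives and stores messages. After $T$ iterations, the output $\hat{\mb x}_i$ of device $i$ is a function of what it has stored. A method is \emph{$\varepsilon$-accurate} if
\begin{align}\label{accuracy}
\frac1n\sum_{i=1}^n\E\big[f(\hat{\mb x}_i)-f^*\big]\le\varepsilon .
\end{align}
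By convexity, \eqref{accuracy} implies the same bound at the network average, where the error is measured in \cite{goco}.

The encoded gradient of device $i$ at $\mb x$ is $\mb g_i(\mb x)=\sum_k(s_{i,k}/d_k)\nabla F_k(\mb x,\xi_{i,k})$. It estimates the gradient of $\phi_i=\sum_k(s_{i,k}/d_k)f_k$, and $\sum_i\phi_i=mf$. GOCO is the recursion
\begin{align}\label{goco}
\mb x_i^{t+1}=\mb x_i^t+I_i^t\Big[-\eta\,\mb g_i(\mb x_i^t)+\gamma\sum_jw_{ij}(\mb x_j^t-\mb x_i^t)\Big].
\end{align}
The allocation enters our main bound only through
\begin{align}\label{params}
\hat L=\frac{na_{\max}}mL,\qquad \kappa=\frac{\hat L}\mu,\qquad \sigma^2=\frac n{m^2}\sum_{k=1}^m\frac{\sigma_k^2}{d_k},
\end{align}
where $L$, $\mu$ and $\sigma_k^2$ are the smoothness, strong convexity and variance constants of Section~\ref{analysis}. For a regular allocation, $\hat L=L$.

For $\mb X=[\mb x_1,\dots,\mb x_n]$ we write $\bar{\mb x}=\frac1n\sum_i\mb x_i$, $\mb X_\perp=\mb X-\bar{\mb x}\mb 1^T$ and $\|\mb X\|_n^2=\frac1n\|\mb X\|_F^2$. Unless stated otherwise, $O(\cdot)$ and $\Omega(\cdot)$ hide only universal constants.

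\section{The Proposed Method}\label{method}
A-GOCO is a form of accelerated gradient tracking \cite{lilin} with geometrically growing batches, as in \cite{friedlander}. It runs on a fixed schedule, so no phase is prolonged by a straggler. Device $i$ works with
\begin{align}
h_i(\mb x)=\frac nm\phi_i(\mb x)+\Big(1-\frac{na_i}m\Big)\frac\mu2\|\mb x\|^2
\end{align}
and its stochastic gradient $\frac nm\mb g_i(\mb x)+(1-\frac{na_i}m)\mu\mb x$. Let $\ell=\lceil\rho^{-1/2}\rceil$, $\ell_0=\min\{\ell,n\}$, $\eta=1/(4\hat L)$ and $\theta=\sqrt{\mu\eta}=1/(2\sqrt\kappa)$.

Before training, the devices are arranged in groups by an ordering that goes back to Sekanina \cite{sekanina}. Walk depth first around a rooted spanning tree, and number the positions of the walk $0,\dots,2(n-1)$. The steps from position $2j-1$ to $2j$ are the steps from odd to even depth, so they cross each tree edge exactly once. Assign the child endpoint of that edge to its position, $2j-1$ or $2j$, and assign the root to position $0$. This orders all devices. Split them into consecutive groups with sizes in $[\ell_0,2\ell_0)$. The groups occupy disjoint stretches of the walk, each with fewer than $4\ell$ steps. Let $\mb M$ be the symmetric projection such that $\mb X\mb M$ replaces each column of $\mb X$ by the average over its group.

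Training is divided into epochs $r=0,\dots,R-1$, each with a batch size $B=B_r$ and a tolerance $\delta=\delta_r$. Device $i$ holds vectors $\mb x_i,\mb z_i,\mb u_i$, all initially zero. An epoch has three phases, and each of the first two lasts
\begin{align}\label{deadline}
T_r=\big\lceil\big(2B+16\ell+8\ln(1/\delta)\big)/q\big\rceil
\end{align}
iterations. A straggler postpones any local arithmetic until it is next active. This has no effect, since each update uses only stored data.

In the \emph{sampling phase}, device $i$ sets $\mb y_i=(\mb x_i+\theta\mb z_i)/(1+\theta)$ and tries to collect $B$ stochastic gradients of $h_i$ at $\mb y_i$. Their average is denoted by $\tilde{\mb g}_i$.

In the \emph{relay phase}, one token per group travels along the stretch of the group and sums the vectors $\mb u_i+\tilde{\mb g}_i$ of the members. It then travels back with their average. The token makes one hop whenever its holder is a nonstraggler, and it is dropped if a member has not completed its batch. Let $J_i=1$ if the average reaches the position of device $i$ before the phase ends, and $J_i=0$ otherwise. If the group has $n_i$ members and the delivery takes $k_i<8\ell$ hops in total, then
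\begin{align}\label{pii}
\pi_i=\Pr(J_i=1)=\Pr\big(\Bin(T_r,q)\ge B\big)^{n_i}\Pr\big(\Bin(T_r,q)\ge k_i\big).
\end{align}
Device $i$ sets $\hat{\mb v}_i$ to the group average divided by $\pi_i$ if $J_i=1$, and to $\mb 0$ otherwise.

The \emph{gossip phase} adapts accelerated randomized gossip \cite{hendrikx,even} to stragglers. It has $\lceil4\ell\ln(2/\delta)\rceil$ frames of $\lceil1/q\rceil$ iterations each. An edge is \emph{live} in a frame if each of its endpoints is a nonstraggler at least once in that frame. This has probability $\lambda=(1-p^{\lceil1/q\rceil})^2\ge(1-1/e)^2$. Let $\vartheta=\lambda\sqrt{\rho/2}$. Device $i$ starts with $\mathsf x_i=\mathsf z_i$ equal to its input. In each frame it sends $\mathsf y_i=(\mathsf x_i+\vartheta\mathsf z_i)/(1+\vartheta)$ to its neighbors if it can. At the end of the frame, both endpoints of an edge know whether it was live. With $\mathsf d_i=\sum_{j:\{i,j\}\text{ live}}w_{ij}(\mathsf y_i-\mathsf y_j)$, the update is
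\begin{align}\label{gossip}
\mathsf x_i\leftarrow\mathsf y_i-\tfrac12\mathsf d_i,\qquad
\mathsf z_i\leftarrow(1-\vartheta)\mathsf z_i+\vartheta\mathsf y_i-\mathsf d_i/\sqrt{2\rho}.
\end{align}
The result is the final $\mathsf x_i$. The phase thus multiplies its input on the right by a random $n\times n$ matrix $\mb P$. It is run on three inputs at once, and the state for the next epoch is
\begin{align}\label{outer}
\mb X^+=(\mb Y-\eta\hat{\mb V})\mb P,\qquad
\mb Z^+=\Big((1-\theta)\mb Z+\theta\mb Y-\frac\eta\theta\hat{\mb V}\Big)\mb P,\qquad
\mb U^+=\mb U-\hat{\mb V}+\hat{\mb V}\mb P .
\end{align}

With the initial error $\Delta$ of Assumption~\ref{as:init}, the schedule is
\begin{align}\label{schedule}
\Delta_r=\Delta\Big(1-\frac\theta2\Big)^r,\qquad b_r=\frac{\eta\sigma^2}{\theta\Delta_r},\qquad
B_r=\ell+\Big\lceil\frac{2b_r}n\Big\rceil,\qquad \delta_r=\frac1{400(1+b_r/\ell^2)} .
\end{align}
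The number of epochs $R$ is the first index with $3\Delta_R\le\varepsilon$, and device $i$ outputs its final $\mb x_i$. In every iteration, a link carries at most three vectors of $\mathbb R^d$ in each direction.

\section{Theoretical Analysis}\label{analysis}
We first give the definitions and assumptions, then the lemmas, and then the three theorems.

\begin{definition}
(Strongly convex and smooth). A differentiable function $g$ is $\mu$-strongly convex and $L$-smooth if, for all $\mb x,\mb y$,
\[
\tfrac\mu2\|\mb x-\mb y\|^2\le g(\mb x)-g(\mb y)-\langle\nabla g(\mb y),\mb x-\mb y\rangle\le\tfrac L2\|\mb x-\mb y\|^2 .
\]
The middle expression is then also at least $\|\nabla g(\mb x)-\nabla g(\mb y)\|^2/(2L)$ \cite[Theorem 2.1.5]{nesterov}.
\end{definition}

\begin{definition}
(Zero-respecting, cf.\ \cite{arjevani,tyurin}). A possibly randomized method is zero-respecting if every vector that a device queries, sends or outputs is supported in the union of the supports of the stochastic gradients it has computed and the vectors it has received so far. The number of vectors per message is unrestricted.
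\end{definition}

This class contains all linear-span methods, including GOCO, A-GOCO and the methods of \cite{sunyuan,kluger}. We write $\prog(\mb x)$ for the index of the last nonzero coordinate of $\mb x$, with $\prog(\mb 0)=0$.

\begin{assumption}\label{as:f}
Every $f_k$ is $\mu$-strongly convex and $L$-smooth, with $\mu>0$.
\end{assumption}

\begin{assumption}\label{as:noise}
Samples are independent of each other and of the stragglers. For all $\mb x$ and $k$, we have $\E\nabla F_k(\mb x,\xi_k)=\nabla f_k(\mb x)$ and $\E\|\nabla F_k(\mb x,\xi_k)-\nabla f_k(\mb x)\|^2\le\sigma_k^2$.
\end{assumption}

\begin{assumption}\label{as:init}
The number $\Delta$ satisfies $f(\mb 0)-f^*\le\Delta$ and $\frac1m\sum_k\|\nabla f_k(\mb 0)\|^2\le2L\Delta$.
\end{assumption}

Assumption~\ref{as:init} only names a constant. If $\|\nabla f_k(\mb x^*)\|\le C$ as in \cite{goco}, it holds with $\Delta=2(f(\mb 0)-f^*)+C^2/L$.

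The function $h_i-\frac\mu2\|\cdot\|^2=\frac nm\sum_k\frac{s_{i,k}}{d_k}(f_k-\frac\mu2\|\cdot\|^2)$ is convex and $\frac{na_i}m(L-\mu)$-smooth. Hence each $h_i$ is $\mu$-strongly convex and $\hat L$-smooth. Moreover, $\frac1n\sum_ih_i=f$, and the variance bounds $\frac{n^2}{m^2}\sum_ks_{i,k}\sigma_k^2/d_k^2$ of the stochastic gradients of the $h_i$ average to $\sigma^2$. We write $\mb H(\mb Y)=[\nabla h_1(\mb y_1),\dots,\nabla h_n(\mb y_n)]$ and $\mb H(\mb x)=\mb H(\mb x\mb 1^T)$.

The first three lemmas describe one epoch of A-GOCO under Assumptions~\ref{as:f} and~\ref{as:noise}. Their expectations are conditional on the state at the start of the epoch.

\begin{lemma}\label{le:relay}
Let $\mb V=(\mb U+\mb H(\mb Y))\mb M$, $\nu=\sigma^2/(B\ell_0)$ and $S=\|\mb V\|_n^2+\nu$. Then $\mb E=\hat{\mb V}-\mb V$ has mean zero, and
\[
\E\|\mb E\|_n^2\le\delta S+\nu,\qquad \E\|\bar{\mb e}\|^2\le\delta S+\frac{\sigma^2}{nB}.
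\]
\end{lemma}
\begin{proof}The proof is in Appendix~\ref{ap:relay}.\end{proof}

\begin{lemma}\label{le:gossip}
The matrix $\mb P$ is independent of the earlier phases. For every fixed $\mb X$, the matrices $\mb X\mb P$ and $\mb X$ have the same column average, and $\E\|(\mb X\mb P)_\perp\|_n^2\le\delta\|\mb X_\perp\|_n^2$.
\end{lemma}
\begin{proof}The proof is in Appendix~\ref{ap:gossip}.\end{proof}

\begin{lemma}\label{le:epoch}
For the state at the start of epoch $r$, define
\[
\Phi=f(\bar{\mb x})-f^*+\tfrac\mu2\|\bar{\mb z}-\mb x^*\|^2,\qquad
Q=\|\mb X_\perp\|_n^2+\theta^2\|\mb Z_\perp\|_n^2,\qquad
\Gamma=\big\|\big((\mb U+\mb H(\bar{\mb x}))\mb M\big)_\perp\big\|_n^2,
\]
and $\Psi_r=\Phi+Q/\eta+40\delta_r\eta\Gamma$. If $\delta_{r+1}\le\delta_r\le1/400$, then
\begin{align}\label{epoch}
\E\Psi_{r+1}\le(1-\theta)\Psi_r+\frac{\eta\sigma^2}{B_r}\Big(\frac1n+\frac{170\,\delta_r}{\ell_0}\Big).
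\end{align}
\end{lemma}
\begin{proof}The proof is in Appendix~\ref{ap:epoch}.\end{proof}

The next three lemmas serve the lower bound. The hard loss is Nesterov's chain \cite{nesterov} with clipped links. Its next coordinate is hidden by a rare Bernoulli variable, as in \cite{arjevani,woodworth}. On the hard graph, neighborhoods double in size only once every $\Theta(\rho^{-1/2})$ hops. A device must therefore wait for each new coordinate to arrive from far away.

\begin{lemma}\label{le:graph}
There is a universal $c_0\in(0,1]$ with the following property. Let $h=\lfloor\sqrt{c_0/\rho}\rfloor\ge4$ and $n\ge6h$. Then some matrix $\mb W$ on $n$ devices has spectral gap exactly $\rho$, and its graph satisfies:
\begin{enumerate}
\item[(i)] all degrees are at most $3$, and at most $6\cdot2^{k/h}$ self-avoiding paths with $k$ hops end at any given device;
\item[(ii)] there are sets $\mathcal V_1,\mathcal V_2$, each with at least $n/24$ devices, at distance at least $h/4$ from each other.
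\end{enumerate}
\end{lemma}
\begin{proof}The proof is in Appendix~\ref{ap:graph}.\end{proof}

\begin{lemma}\label{le:chain}
Let $L'\ge9\mu$, $\Delta'>0$ and $K=\lfloor\frac16\sqrt{L'/\mu}\,\ln\frac{\Delta'}{32\varepsilon}\rfloor\ge1$. For all large $d$, there is a function
\begin{align}\label{chain}
f(\mb x)=\frac\mu2\|\mb x\|^2+\frac{L'-\mu}4\sum_{j=0}^d\psi_j(\mb x)
\end{align}
with the following properties.
\begin{enumerate}
\item[(i)] Every subsum of the $\psi_j$ is convex and $4$-smooth. Also, $\prog(\nabla\psi_j(\mb x))\le\prog(\mb x)$ unless $j=\prog(\mb x)$, in which case $\prog(\nabla\psi_j(\mb x))\le j+1$.
\item[(ii)] $f(\mb 0)-f^*\le\Delta'$ and $\|\nabla f(\mb 0)\|^2\le L'\Delta'$. If $\prog(\mb x)<K$, then $f(\mb x)-f^*\ge2\varepsilon$.
\item[(iii)] For each $\pi\in(0,1]$, there is a differentiable sample loss $F(\mb x,\xi)$ with $\xi\sim\mathrm{Bernoulli}(\pi)$ and mean $f$, whose gradient has variance at most $43\sqrt{L'\mu}\,\Delta'/\pi$ and satisfies $\prog(\nabla F(\mb x,\xi))\le\prog(\mb x)+\xi$.
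\end{enumerate}
\end{lemma}
\begin{proof}The proof is in Appendix~\ref{ap:chain}.\end{proof}

\begin{lemma}\label{le:spread}
Run a zero-respecting method for $T$ iterations on the graph of Lemma~\ref{le:graph}. Suppose that each stochastic gradient $\mb g$ at a point $\mb x$ has $\prog(\mb g)\le\prog(\mb x)+1$, and call it an \emph{advance} if equality holds. Fix a device $i$ and $K\ge2$, and let $P_i=\Pr(\prog(\hat{\mb x}_i)\ge K)$.
\begin{enumerate}
\item[(a)] Suppose that device $v$ can advance in iteration $t$ only on an event of probability at most $\pi'$, determined by its samples in that iteration. Then $P_i\le(35\pi'h^2)^Ke^{2qT/h}$.
\item[(b)] Suppose that advances from even $\prog(\mb x)$ occur only in $\mathcal V_1$, and advances from odd $\prog(\mb x)$ only in $\mathcal V_2$. Then $P_i\le(3eqT/k_0)^{k_0}$, where $k_0=\lceil(K-1)h/4\rceil$.
\end{enumerate}
\end{lemma}
\begin{proof}The proof is in Appendix~\ref{ap:spread}.\end{proof}

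The last lemma concerns the original recursion \eqref{goco}, in which $\eta,\gamma>0$ are free. Let $\Sigma=\sum_k\sigma_k^2/d_k$ and $\zeta^2=\sum_i\|\nabla\phi_i(\mb x^*)\|^2$. For a pair-wise balanced allocation, expanding the squares gives $\zeta^2=\sum_k(\frac1{d_k}-\frac1n)\|\nabla f_k(\mb x^*)\|^2$. Define
\begin{gather*}
\tau=\frac{\eta q\mu a_{\min}}2,\qquad c_\eta=\frac p{n^2}+\frac{3\eta a_{\max}L}{n\gamma\rho},\qquad
\Upsilon=(1+4nc_\eta)\|\mb x^*\|^2+\frac{4c_\eta\eta\zeta^2}{\gamma\rho\mu a_{\min}},\\
\mathcal R=\frac{(1+2p)\eta\Sigma}{mn}+\frac{3\eta^2a_{\max}L}m\Big(\frac{2\Sigma}{\gamma\rho}+\frac{\zeta^2}{\gamma^2\rho^2}\Big).
\end{gather*}

\begin{lemma}\label{le:goco}
Let Assumptions~\ref{as:f} and~\ref{as:noise} hold, with $a_{\min}>0$, $\gamma\beta\le3/4$ and $\eta\le1/(4a_{\max}L)$. Then there are numbers $\Upsilon_t\ge0$ with $\Upsilon_0\le\Upsilon$ such that the GOCO iterates satisfy
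\begin{align}\label{gocostep}
\Upsilon_{t+1}\le(1-\tau)\Upsilon_t-\frac{\eta qm}n\Big(\E\big[f(\bar{\mb x}^t)-f^*\big]-\mathcal R\Big).
\end{align}
\end{lemma}
\begin{proof}The proof is in Appendix~\ref{ap:goco}.\end{proof}

We now state the main results. For $0<\varepsilon\le\Delta/e$, let
\begin{align}\label{Tstar}
\mathcal T=\frac1{1-p}\Big[\frac{\sigma^2}{n\mu\varepsilon}+\sqrt{\frac\kappa\rho}\,\big(A+\Lambda\min\{A,\Lambda\}\big)\Big],\qquad
A=\ln\frac\Delta\varepsilon,\qquad\Lambda=\ln\Big(e+\frac{\rho\sigma^2}{\sqrt\kappa\,\mu\varepsilon}\Big).
\end{align}

\begin{theorem}\label{th:upper}
Under Assumptions~\ref{as:f}--\ref{as:init}, for every $\mb W$ with $\rho>0$, every allocation and every $p\in[0,1)$, A-GOCO is $\varepsilon$-accurate and stops after $O(\mathcal T)$ iterations.
\end{theorem}

\begin{proof}
By the Cauchy--Schwarz inequality, $\|\nabla h_i(\mb 0)\|^2\le\frac{n^2a_i}{m^2}\sum_k\frac{s_{i,k}}{d_k}\|\nabla f_k(\mb 0)\|^2$. Averaging over $i$ gives $\|\mb H(\mb 0)\|_n^2\le2\hat L\Delta$. So initially $\Phi\le2\Delta$, $Q=0$ and $\Gamma\le2\hat L\Delta$, whence $\Psi_0\le3\Delta$.

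We have $\eta\sigma^2=\theta\Delta_rb_r$, $1/\ell_0\le1/n+1/\ell$ and $B_r\ge\max\{\ell,2b_r/n\}$. The last term of \eqref{epoch} is therefore at most
\[
\theta\Delta_r\Big(\frac{1+170\delta_r}2+\frac{170\delta_rb_r}{\ell^2}\Big)\le\frac32\theta\Delta_r .
\]
By Lemma~\ref{le:epoch} and induction, $\E\Psi_r\le3\Delta_r$ for all $r\le R$. Smoothness gives $\frac1n\sum_if(\mb x_i)\le f(\bar{\mb x})+\frac{\hat L}2\|\mb X_\perp\|_n^2$. Thus the left side of \eqref{accuracy} is at most $\E\Psi_R\le\varepsilon$.

It remains to count iterations. Epoch $r$ lasts
\[
O\Big(\frac1q\Big[\frac{b_r}n+\ell+\ell\ln\Big(1+\frac{b_r}{\ell^2}\Big)\Big]\Big)
\]
iterations, and $R\le1+\frac2\theta\ln\frac{3\Delta}\varepsilon=O(\sqrt\kappa A)$. Since $\Delta_{R-1}>\varepsilon/3$ and $\eta/\theta=1/(2\sqrt\kappa\mu)$, we have
\[
b_{R-1-j}\le\frac{3\sigma^2}{2\sqrt\kappa\mu\varepsilon}\Big(1-\frac\theta2\Big)^j,\qquad 0\le j<R .
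\]
Consequently, $\sum_{r<R}b_r\le6\sigma^2/(\mu\varepsilon)$ and $b_{R-1-j}/\ell^2\le\frac32e^{\Lambda-\theta j/2}$. Each term of $\sum_{r<R}\ln(1+b_r/\ell^2)$ is $O(\Lambda)$, and the terms with $j>2\Lambda/\theta$ add up to $O(1/\theta)$. This sum is therefore $O(\sqrt\kappa\,\Lambda\min\{A,\Lambda\})$. Adding the three contributions and using $\ell\le2/\sqrt\rho$ gives $O(\mathcal T)$.
\end{proof}

\begin{theorem}\label{th:lower}
There is a universal constant $C_0$ such that the following holds. Let $p\in[0,1)$ and $\sigma\ge0$, and let $L/\mu$, $\Delta/\varepsilon$, $1/\rho$ and $n\sqrt\rho$ all be at least $C_0$. Take the matrix $\mb W$ of Lemma~\ref{le:graph}, a sufficiently large dimension $d$, a regular allocation, and $\sigma_k^2=m_0\sigma^2$, in agreement with \eqref{params}. Suppose that a zero-respecting method is $\varepsilon$-accurate after $T$ iterations on all problems satisfying Assumptions~\ref{as:f}--\ref{as:init}.
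\begin{enumerate}
\item[(a)] For every regular allocation, $T\ge\sigma^2/(8qn\mu\varepsilon)$. If $\Lambda\ge C_0$, then also $T=\Omega\big(q^{-1}\sqrt{\kappa/\rho}\,\Lambda\min\{A,\Lambda\}\big)$.
\item[(b)] For every divisor $d_0\le n/24$ of $n$ and every multiple $m$ of $n/d_0$, there is a regular allocation with redundancy $d_0$ for which $T=\Omega(\mathcal T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For large $C_0$, Lemma~\ref{le:graph} applies, with $h=\Omega(\rho^{-1/2})$ and $h^2\le1/\rho$. We use one problem for each term of $\mathcal T$.

\emph{The statistical term.} Let $F_k(\mb x,\xi)=\frac\mu2\|\mb x\|^2-2\sqrt{\mu\varepsilon}\,x_1\xi/\pi$, where $\xi\sim\mathrm{Bernoulli}(\pi)$ and $\pi=4\mu\varepsilon/(m_0\sigma^2+4\mu\varepsilon)$. The variance is $m_0\sigma^2$, $f(\mb 0)-f^*=2\varepsilon$, and Assumptions~\ref{as:f}--\ref{as:init} hold. All outputs are $\mb 0$ unless some nonstraggler draws $\xi=1$. Hence $nTqm_0\pi\ge1/2$, which gives the first claim of (a).

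\emph{The term $\Lambda\min\{A,\Lambda\}$.} Let $\Lambda\ge C_0$. Apply Lemma~\ref{le:chain} with $L'=L$ and $\Delta'=\varepsilon\exp(\min\{A,\Lambda/2\})\le\Delta$. Then $K\ge2$ and $K=\Omega(\sqrt\kappa\min\{A,\Lambda\})$. Put $\pi'=43\sqrt{L\mu}\,\Delta'/\sigma^2$. Since $\rho\sigma^2/(\sqrt{L\mu}\,\varepsilon)=e^\Lambda-e\ge e^\Lambda/2$, we have
\[
\pi'\le86\rho e^{-\Lambda/2}\le1,\qquad 35\pi'h^2\le3010\,e^{-\Lambda/2}\le e^{-\Lambda/4}.
\]
Give every subset the sample loss of Lemma~\ref{le:chain}(iii) with $\pi=\pi'/m_0$. Then Assumptions~\ref{as:f}--\ref{as:init} hold. By \eqref{accuracy} and Lemma~\ref{le:chain}(ii), some device has $P_i\ge1/2$. A device can advance only if one of its $m_0$ samples equals $1$, which has probability at most $\pi'$. Lemma~\ref{le:spread}(a) now gives $\frac12\le\exp(2qT/h-K\Lambda/4)$. Hence $T\ge hK\Lambda/(16q)$, which completes (a).

\emph{The term $A$.} We split the chain by parity, as in \cite{scaman}. Partition the devices into blocks of size $d_0$, and give each block its own $m_0$ subsets, stored by all of its members. By Lemma~\ref{le:graph}(ii), we can place $\lfloor n/(24d_0)\rfloor$ blocks, called even, inside $\mathcal V_1$ and equally many, called odd, inside $\mathcal V_2$. Each kind holds the same fraction $\omega\in[\frac1{48},\frac1{24}]$ of the subsets.

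Apply Lemma~\ref{le:chain} with $\Delta'=\Delta$ and $L'=\mu+\omega(L-\mu)\in[\omega L,2\omega L]$. Then $K\ge2$ and $K=\Omega(\sqrt\kappa A)$. Let $f_k=\frac\mu2\|\cdot\|^2+\frac{L-\mu}4\sum_j\psi_j$, where the sum runs over even $j$ for even blocks, runs over odd $j$ for odd blocks, and is empty otherwise. Gradients are exact. The $f_k$ satisfy Assumption~\ref{as:f} and average to \eqref{chain}. Only $\psi_0$ has a nonzero gradient at $\mb 0$, so $\frac1m\sum_k\|\nabla f_k(\mb 0)\|^2=\|\nabla f(\mb 0)\|^2/\omega\le2L\Delta$.

Again some $P_i$ is at least $1/2$, and Lemma~\ref{le:spread}(b) gives $T\ge k_0/(6eq)=\Omega(q^{-1}\sqrt{\kappa/\rho}\,A)$. If $\Lambda<C_0$, then $\Lambda\min\{A,\Lambda\}\le C_0A$. Together with (a), this proves (b) in all cases.
\end{proof}

\begin{remark}
When $\rho\sigma^2=O(\sqrt\kappa\mu\varepsilon)$, A-GOCO attains \eqref{classical}, divided by $1-p$, with no extra logarithm. In general this is impossible. Fix $\kappa$ and $\rho$ as in Theorem~\ref{th:lower}, and take $p=0$, $\sigma^2=\mu\Delta$ and $\varepsilon=\Delta/n$. Then \eqref{classical} is of order $\ln n$, whereas the optimal number of iterations is of order $\ln^2n$. By Theorem~\ref{th:lower}(a), this remains so even if every device stores all of the data.
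\end{remark}

\begin{remark}
Theorem~\ref{th:lower} is a worst case over graphs with gap $\rho$. It concerns zero-respecting methods and outputs held by the devices. Its term $\sqrt{\kappa/\rho}\,A$ is proved for a particular allocation, and other allocations may do better. We do not claim that the factor $na_{\max}/m$ in $\kappa$ is necessary for unbalanced loads.
\end{remark}

\begin{remark}
The guarantee of \cite{kluger} holds at every device, uses gossip alone and samples in every round. We do not impose the last requirement, and the first two are inexpensive. A final gossip phase on $\mb X$ with $\delta=1/n$ takes $O(\ln n/(q\sqrt\rho))$ iterations. It gives expected error at most $2\varepsilon$ at every device, by Lemma~\ref{le:gossip} and $f(\mb x_i)-f^*\le2(f(\bar{\mb x})-f^*)+\hat L\|\mb x_i-\bar{\mb x}\|^2$. The spanning tree is not needed if one takes $\ell_0=1$ and $\delta_r=1/(400(1+b_r/\ell))$. The proof of Theorem~\ref{th:upper} then gives \eqref{Tstar} with $\sqrt\rho$ in place of $\rho$ inside $\Lambda$.
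\end{remark}

\begin{theorem}\label{th:goco}
Under the conditions of Lemma~\ref{le:goco}, GOCO satisfies, for every $T\ge1$,
\begin{align}
\frac1T\sum_{t=0}^{T-1}\E\big[f(\bar{\mb x}^t)-f^*\big]&\le\frac{n\Upsilon}{mq\eta T}+\mathcal R,\label{unif}\\
\sum_{t=0}^{T-1}\omega_t\,\E\big[f(\bar{\mb x}^t)-f^*\big]&\le\frac{\mu\Upsilon}{2(e^{\tau T}-1)}+\mathcal R,\label{weighted}
\end{align}
where the weights $\omega_t\propto(1-\tau)^{-t}$ sum to one. In particular, for a fixed problem and $\eta=4\ln T/(q\mu a_{\min}T)$, the right side of \eqref{weighted} is
\[
\frac{4(1+2p)m}{na_{\min}}\cdot\frac{\sigma^2\ln T}{qn\mu T}+O\Big(\frac{\ln^2T}{T^2}\Big)\qquad\text{as }T\to\infty,
\]
where the constant in the last term depends on the problem.
\end{theorem}

\begin{proof}
Summing \eqref{gocostep} over $t$ gives \eqref{unif}. For \eqref{weighted}, multiply \eqref{gocostep} by $(1-\tau)^{T-1-t}$, sum over $t$, and divide by $\frac{\eta qm}n\cdot\frac{1-(1-\tau)^T}\tau$. The weighted error is then at most
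\[
\mathcal R+\frac{n\tau}{mq\eta}\cdot\frac{\Upsilon}{(1-\tau)^{-T}-1}.
\]
Now use $na_{\min}\le m$ and $(1-\tau)^{-T}\ge e^{\tau T}$. For the stated $\eta$ we have $e^{\tau T}=T^2$, and $\Upsilon$ stays bounded. The last claim follows from $\Sigma=m^2\sigma^2/n$.
\end{proof}

\begin{remark}
With $\eta=\lambda_0/\sqrt T$, inequality \eqref{unif} bounds the same quantity as Theorem~1 of \cite{goco}. It has no residual term, and it needs neither bounded gradients nor a large $\mu$. Its leading noise term is smaller by a factor of order $n$. Data heterogeneity enters at order $1/T$ instead of $1/\sqrt T$.
\end{remark}

\section{Conclusions}
We determined the worst-case iteration complexity of zero-respecting methods for strongly convex DEL with encoded gradients and random stragglers. It is given by \eqref{Tstar} up to a universal constant and is attained by A-GOCO. Stragglers slow learning by the factor $1/(1-p)$, and the interaction of noise with propagation delay adds a term that the classical bounds miss. We also removed the residual error from the guarantee for GOCO and improved its rate. It remains open how far a carefully chosen allocation can reduce the term $\sqrt{\kappa/\rho}\,A$, and whether the lower bound extends to methods that are not zero-respecting.

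\appendices

\section{Proof of Lemma \ref{le:relay}}\label{ap:relay}
By \eqref{deadline}, both $B$ and $8\ell$ are at most $qT_r/2$. The Chernoff bound gives $\Pr(\Bin(T_r,q)\le qT_r/2)\le e^{-qT_r/8}\le\delta e^{-2\ell}$. The product \eqref{pii} has at most $2\ell$ factors, so $1-\pi_i\le2\ell e^{-2\ell}\delta\le\delta/2$. Hence $J_i/\pi_i-1$ has mean zero and variance $(1-\pi_i)/\pi_i\le\delta$.

We may regard the $B$ samples of each device as drawn in advance. Then $\boldsymbol\Xi=[\tilde{\mb g}_1,\dots,\tilde{\mb g}_n]-\mb H(\mb Y)$ is always defined and is independent of $(J_1,\dots,J_n)$. Its columns are independent and centered, and $\E\|\boldsymbol\Xi\|_n^2\le\sigma^2/B$. Every group has at least $\ell_0$ members, so $\E\|\boldsymbol\Xi\mb M\|_n^2\le\nu$. The column average of $\boldsymbol\Xi\mb M$ equals that of $\boldsymbol\Xi$ and has second moment at most $\sigma^2/(nB)$.

Write $\mb E=\mb E'+\boldsymbol\Xi\mb M$, where column $i$ of $\mb E'$ is $(J_i/\pi_i-1)(\mb V+\boldsymbol\Xi\mb M)_i$. Given $\boldsymbol\Xi$, the matrix $\mb E'$ is centered, so all cross terms vanish in expectation. Finally,
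\[
\E\|\bar{\mb e}'\|^2\le\E\|\mb E'\|_n^2\le\delta\,\E\|\mb V+\boldsymbol\Xi\mb M\|_n^2\le\delta S,
\]
and both bounds follow.

\section{Proof of Lemma \ref{le:gossip}}\label{ap:gossip}
The matrix $\mb P$ depends only on the stragglers of the gossip phase. The recursion \eqref{gossip} is linear and acts on each coordinate separately. It fixes constant inputs, and it preserves averages because $\sum_i\mathsf d_i=0$. It thus suffices to treat scalar inputs with sum zero. We collect the variables in vectors $\mathsf x,\mathsf y,\mathsf z\in\mb 1^\perp\subset\mathbb R^n$.

The matrix $\mathcal L=\mb I-\mb W$ is the Laplacian with edge weights $w_{ij}$, and its eigenvalues on $\mb 1^\perp$ lie in $[\rho,2]$. Let $\tilde{\mathcal L}$ be the Laplacian of the live edges, so that $\mathsf d=\tilde{\mathcal L}\mathsf y$. Then $\E\tilde{\mathcal L}=\lambda\mathcal L$ and $0\preceq\tilde{\mathcal L}\preceq\mathcal L$. It follows that $\tilde{\mathcal L}^2\preceq2\tilde{\mathcal L}$. It also follows that $\tilde{\mathcal L}\mathcal L^\dagger\tilde{\mathcal L}\preceq\tilde{\mathcal L}$, because $\tilde{\mathcal L}^{1/2}\mathcal L^\dagger\tilde{\mathcal L}^{1/2}$ has the same nonzero eigenvalues as $(\mathcal L^\dagger)^{1/2}\tilde{\mathcal L}(\mathcal L^\dagger)^{1/2}\preceq\mb I$. No independence between edges is needed.

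Put $\|\mathsf z\|_\dagger^2=\mathsf z^T\mathcal L^\dagger\mathsf z\le\|\mathsf z\|^2/\rho$ and $\tilde{\mathsf z}=(1-\vartheta)\mathsf z+\vartheta\mathsf y$. For one frame, conditionally on the past,
\begin{align*}
\E\|\mathsf x^+\|^2&\le\|\mathsf y\|^2-\tfrac\lambda2\,\mathsf y^T\mathcal L\mathsf y,\\
\rho\,\E\|\mathsf z^+\|_\dagger^2&\le\rho\|\tilde{\mathsf z}\|_\dagger^2-2\vartheta\langle\tilde{\mathsf z},\mathsf y\rangle+\tfrac\lambda2\,\mathsf y^T\mathcal L\mathsf y .
\end{align*}
By convexity, $\rho\|\tilde{\mathsf z}\|_\dagger^2\le(1-\vartheta)\rho\|\mathsf z\|_\dagger^2+\vartheta\|\mathsf y\|^2$. Also, $\vartheta\tilde{\mathsf z}=\mathsf y-(1-\vartheta)\mathsf x$. Adding the two inequalities gives
\[
\E\big[\|\mathsf x^+\|^2+\rho\|\mathsf z^+\|_\dagger^2\big]
\le(1-\vartheta)\big[2\langle\mathsf x,\mathsf y\rangle-\|\mathsf y\|^2+\rho\|\mathsf z\|_\dagger^2\big]
\le(1-\vartheta)\big[\|\mathsf x\|^2+\rho\|\mathsf z\|_\dagger^2\big].
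\]
Initially, the last bracket is at most twice the squared norm of the input. Since $\vartheta\ge\sqrt\rho/4\ge1/(4\ell)$, the $\lceil4\ell\ln(2/\delta)\rceil$ frames multiply its expectation by at most $\delta/2$. This proves the lemma.

\section{Proof of Lemma \ref{le:epoch}}\label{ap:epoch}
As in \cite{lilin}, we keep the Bregman term of the accelerated descent inequality and use it to absorb the tracking error. We use the notation of Lemma~\ref{le:relay}, which gives $\E\|\hat{\mb V}\|_n^2\le(1+\delta)S\le2S$.

By Lemma~\ref{le:gossip} and \eqref{outer}, $\bar{\mb u}=\mb 0$ in all epochs. Hence $\bar{\mb v}=\frac1n\sum_i\nabla h_i(\mb y_i)$. Let $\tilde{\mb Z}=(1-\theta)\mb Z+\theta\mb Y$, with column average $\tilde{\mb z}$. Then
\begin{align}\label{ident}
\theta\tilde{\mb Z}=\mb Y-(1-\theta)\mb X=\frac{\theta\mb Z+\theta^2\mb X}{1+\theta},\qquad
\bar{\mb x}^+=\bar{\mb y}-\eta(\bar{\mb v}+\bar{\mb e}),\qquad
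\bar{\mb z}^+=\tilde{\mb z}-\frac\eta\theta(\bar{\mb v}+\bar{\mb e}).
\end{align}
The Cauchy--Schwarz inequality gives $\|\mb Y_\perp\|_n^2\le2Q$ and $\|\theta\tilde{\mb Z}_\perp\|_n^2\le Q$. Put $D=\|\mb H(\bar{\mb x})-\mb H(\mb Y)\|_n^2$. Since $\mb M$ is an orthogonal projection that preserves column averages,
\begin{align}\label{Sbound}
S=\|\bar{\mb v}\|^2+\|\mb V_\perp\|_n^2+\nu\le\|\bar{\mb v}\|^2+2\Gamma+2D+\nu .
\end{align}

\emph{The average.} The affine function $l(\mb x)=\frac1n\sum_i[h_i(\mb y_i)+\langle\nabla h_i(\mb y_i),\mb x-\mb y_i\rangle]$ has gradient $\bar{\mb v}$. Smoothness and strong convexity of the $h_i$ give
\begin{align}\label{three}
f(\mb x)\le l(\mb x)+\tfrac{\hat L}2\big(\|\mb x-\bar{\mb y}\|^2+\|\mb Y_\perp\|_n^2\big),\qquad
l(\mb x^*)+\tfrac\mu2\|\bar{\mb y}-\mb x^*\|^2\le f^*,\qquad
l(\bar{\mb x})\le f(\bar{\mb x})-\frac D{2\hat L}.
\end{align}
Using \eqref{ident}, $\hat L\eta=1/4$ and $\theta^2=\mu\eta$, we obtain
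\begin{align*}
\E f(\bar{\mb x}^+)&\le l(\bar{\mb y})-\eta\|\bar{\mb v}\|^2+\frac\eta8\E\|\bar{\mb v}+\bar{\mb e}\|^2+\frac Q{4\eta},\\
\frac\mu2\E\|\bar{\mb z}^+-\mb x^*\|^2&\le(1-\theta)\frac\mu2\|\bar{\mb z}-\mb x^*\|^2+\theta\frac\mu2\|\bar{\mb y}-\mb x^*\|^2-\theta\langle\bar{\mb v},\tilde{\mb z}-\mb x^*\rangle+\frac\eta2\E\|\bar{\mb v}+\bar{\mb e}\|^2 .
\end{align*}
By \eqref{ident}, $\theta\langle\bar{\mb v},\tilde{\mb z}-\mb x^*\rangle=l(\bar{\mb y})-(1-\theta)l(\bar{\mb x})-\theta l(\mb x^*)$. We add the two inequalities and apply \eqref{three}, Lemma~\ref{le:relay} and $(1-\theta)/(2\hat L)\ge\eta$. This gives
\begin{align}\label{Phi}
\E\Phi^+\le(1-\theta)\Phi-\eta D-\frac{3\eta}8\|\bar{\mb v}\|^2+\eta\delta S+\frac{\eta\sigma^2}{nB}+\frac Q{4\eta}.
\end{align}

\emph{The disagreement.} By Lemma~\ref{le:gossip},
\begin{align}\label{Q}
\E Q^+\le\delta\,\E\big[\|(\mb Y-\eta\hat{\mb V})_\perp\|_n^2+\|(\theta\tilde{\mb Z}-\eta\hat{\mb V})_\perp\|_n^2\big]\le6\delta Q+8\delta\eta^2S .
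\end{align}

\emph{The tracking error.} Since $\mb V\mb M=\mb V$,
\[
\big(\mb U^++\mb H(\bar{\mb x}^+)\big)\mb M=\big[-\mb E+\hat{\mb V}\mb P+\mb H(\bar{\mb x}^+)-\mb H(\mb Y)\big]\mb M .
\]
Moreover, $\|\mb H(\bar{\mb x}^+)-\mb H(\mb Y)\|_n^2\le\hat L^2(\eta^2\|\bar{\mb v}+\bar{\mb e}\|^2+2Q)$. Lemmas~\ref{le:relay} and~\ref{le:gossip}, with $\sigma^2/(nB)\le\nu$, now give
\begin{align}\label{Gamma}
\E\Gamma^+\le3\Big[\delta S+\nu+2\delta S+\frac{\|\bar{\mb v}\|^2+\delta S+\nu}{16}+\frac Q{8\eta^2}\Big]
\le10\delta S+4\nu+\|\bar{\mb v}\|^2+\frac Q{\eta^2}.
\end{align}

Combining \eqref{Phi}--\eqref{Gamma} and using $\delta_{r+1}\le\delta$, we get
\[
\E\Psi_{r+1}\le(1-\theta)\Phi-\eta D-\Big(\frac38-40\delta\Big)\eta\|\bar{\mb v}\|^2+\Big(\frac14+46\delta\Big)\frac Q\eta+(9+400\delta)\delta\eta S+160\delta\eta\nu+\frac{\eta\sigma^2}{nB}.
\]
Since $\delta\le1/400$, the coefficient of $S$ is at most $10\delta\eta$. After we insert \eqref{Sbound}, the coefficients of $D$ and $\|\bar{\mb v}\|^2$ remain negative. Therefore
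\[
\E\Psi_{r+1}\le(1-\theta)\Phi+\frac12\Big(\frac Q\eta+40\delta\eta\Gamma\Big)+170\delta\eta\nu+\frac{\eta\sigma^2}{nB}.
\]
As $\theta\le1/2$, this implies \eqref{epoch}.

\section{Proof of Lemma \ref{le:graph}}\label{ap:graph}
We use the following known fact. There is $c_1>0$ such that, for every even $N\ge4$, some $3$-regular graph on $N$ vertices has second smallest Laplacian eigenvalue at least $c_1$. For large $N$, this follows from the expansion of random cubic graphs \cite{bollobas} and Cheeger's inequality \cite{hoory}. For the finitely many other $N$, any connected cubic graph will do.

Let $N$ be the largest even integer with $3hN/2\le n$. Then $N\ge4$ and $n\le9hN/4$. Call the vertices of the above graph \emph{hubs}, and replace each of its $3N/2$ edges by a path with between $h$ and $2h$ edges. The total number of vertices can be made any integer from $(3h-1)N/2$ to $(6h-1)N/2$, so we can make it $n$.

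For $\mb y\in\mathbb R^n$, let $\mathcal Q$ be the sum of $(y_i-y_j)^2$ over all edges, $\mathcal Q_e$ the part from path $e$, and $y^\circ$ the mean over the hubs. The Cauchy--Schwarz inequality along each path gives $\sum_{\text{hubs }a}(y_a-y^\circ)^2\le2h\mathcal Q/c_1$. If $j$ is an inner vertex of a path $e$ with endpoint $a$, then $(y_j-y^\circ)^2\le2(y_a-y^\circ)^2+4h\mathcal Q_e$. Summing over all vertices,
\[
\sum_{j=1}^n(y_j-y^\circ)^2\le(24/c_1+8)h^2\mathcal Q .
\]
Define $c_0$ by $6c_0=1/(24/c_1+8)$. The Laplacian $\mathcal L_0$ of the new graph then has second smallest eigenvalue $\lambda_*\ge6c_0/h^2\ge6\rho$, and largest eigenvalue at most $6$. Thus $\mb W=\mb I-(\rho/\lambda_*)\mathcal L_0$ is doubly stochastic and positive semidefinite, with positive diagonal and gap exactly $\rho$.

For (i), trace a self-avoiding path backward from its end. There are at most $3$ choices for the first hop, at most $2$ at each inner hub, and at most $1$ elsewhere. A path with $k$ hops has at most $k/h+1$ inner hubs.

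For (ii), let $\mathcal V_1$ be the set of vertices within distance $h/8$ of a hub. Let $\mathcal V_2$ be the set of vertices at distance at least $3h/8$ from all hubs. Then $|\mathcal V_1|\ge Nh/8$ and $|\mathcal V_2|\ge\frac{3N}2\lfloor h/4\rfloor\ge3Nh/16$. Both numbers exceed $n/24$, and the two sets are at distance at least $h/4$.

\section{Proof of Lemma \ref{le:chain}}\label{ap:chain}
Define the constants
\[
\kappa'=\frac{L'}\mu,\qquad\alpha=\frac{\sqrt{\kappa'}-1}{\sqrt{\kappa'}+1},\qquad c=\frac{L'-\mu}4,\qquad x_0=\Big(\frac{\Delta'}{\sqrt{L'\mu}}\Big)^{1/2},\qquad s=(1-\alpha)x_0 .
\]
They satisfy $c(1-\alpha)^2=\mu\alpha$ and $2cs\le\sqrt{L'\mu}\,x_0$. Let $\psi$ be an even $C^2$ function with $\psi(0)=0$ and $0\le\psi''\le1$, such that $\psi''=1$ on $[-s,s]$ and $\psi''=0$ outside $[-2s,2s]$. Then $|\psi'(u)|\le\min\{|u|,2s\}$. For $\mb x=(x_1,\dots,x_d)$, put
\[
\psi_j(\mb x)=\psi(x_j-x_{j+1})\quad(0\le j<d),\qquad\psi_d(\mb x)=\tfrac{1-\alpha}2x_d^2 .
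\]
Each coordinate occurs in two of these terms, and $\psi'(0)=0$. This gives (i).

At the point $x_j=\alpha^jx_0$, all differences $x_j-x_{j+1}$ lie in $[0,s]$. The $j$-th partial derivative of $f$ there is $\alpha^{j-1}x_0[\mu\alpha-c(1-\alpha)^2]=0$, including for $j=d$. So this point is $\mb x^*$. Since $f\ge0$,
\[
f(\mb 0)-f^*\le c\psi(x_0)\le2csx_0\le\Delta',\qquad\|\nabla f(\mb 0)\|^2\le(2cs)^2\le\sqrt{L'\mu}\,\Delta'\le L'\Delta' .
\]
Take $d$ so large that $\alpha^{2(d-K+1)}\le1/2$. We have $1-\alpha^2\le4/\sqrt{\kappa'}$ and, as $\kappa'\ge9$, $\ln(1/\alpha)\le3/\sqrt{\kappa'}$. If $\prog(\mb x)<K$, strong convexity gives
\[
f(\mb x)-f^*\ge\frac{\mu x_0^2}2\sum_{j=K}^d\alpha^{2j}\ge\frac{\mu x_0^2\alpha^{2K}}{4(1-\alpha^2)}\ge\frac{\Delta'}{16}e^{-6K/\sqrt{\kappa'}}\ge2\varepsilon .
\]
This proves (ii).

For (iii), we use a smooth cutoff, in the spirit of \cite{arjevani}, so that the noisy oracle is the gradient of a sample loss. Let $\chi(u)=(\max\{1-u,0\})^2$, and let $\mb x_{>j}$ be $\mb x$ with its first $j$ coordinates set to zero. Define
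\[
\Theta(\mb x)=-c\sum_{j=0}^{d-1}\psi'(x_j)\,x_{j+1}\,\chi\big(\|\mb x_{>j}\|^2/s^2\big),\qquad
F(\mb x,\xi)=f(\mb x)+\Big(\frac\xi\pi-1\Big)\Theta(\mb x).
\]
Suppose that $\prog(\mb x)=j<d$, and let $i>j$. A term of $\Theta$ with index above $j$ has two vanishing factors, so its gradient is zero. A term with index below $j$ depends on $x_i$ only through $x_i^2$, so its $i$-th partial derivative is zero. The term with index $j$ contributes $-c\psi'(x_j)$ if $i=j+1$, and zero otherwise. Hence $\partial_i\Theta(\mb x)=\partial_if(\mb x)$ for all $i>j$, and $\prog(\nabla F(\mb x,\xi))\le j+\xi$.

For the variance at an arbitrary $\mb x$, let $j_0$ be the least $j\ge0$ with $\|\mb x_{>j}\|<s$. The terms with $j<j_0$ have zero gradient. For the others, $\sum_{j\ge j_0}x_{j+1}^2\le s^2$ and $\sum_{j\ge j_0}\psi'(x_j)^2\le5s^2$, and the gradient of each cutoff factor has norm at most $4/s$. Differentiating the three factors in turn gives
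\[
\|\nabla\Theta(\mb x)\|\le c\big(s+\sqrt5\,s+\sqrt5\,s^2\cdot4/s\big)\le13cs .
\]
The variance is therefore at most $169(cs)^2/\pi\le43\sqrt{L'\mu}\,\Delta'/\pi$.

\section{Proof of Lemma \ref{le:spread}}\label{ap:spread}
Let the \emph{level} of a device be the largest value of $\prog$ among the gradients it has computed and the vectors it has received. Consider the first iteration in which the level of a device becomes at least $j\ge1$. There are three possibilities:
\begin{itemize}
\item the device itself advanced from level $j-1$;
\item it received a vector from a neighbor that advanced from level $j-1$ in the same iteration;
\item it received a vector from a neighbor whose level was already at least $j$.
\end{itemize}
In the third case, we repeat the argument at that neighbor, at a strictly earlier iteration. This traces a self-avoiding path back to an advance.

Suppose that $\prog(\hat{\mb x}_i)\ge K$, and number the iterations $1,\dots,T$. Apply the above for $j=K,K-1,\dots,1$. We obtain times $t_1<\dots<t_K<t_{K+1}=T+1$ and devices $v_1,\dots,v_K,v_{K+1}=i$ such that, for each $j\le K$:
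\begin{itemize}
\item device $v_j$ is a nonstraggler in iteration $t_j$ and advances from $j-1$ to $j$;
\item a self-avoiding path from $v_j$ to $v_{j+1}$, possibly with no hops, is traversed in strictly increasing iterations of $[t_j,t_{j+1})$, and each hop is sent by a nonstraggler.
\end{itemize}

(a) Replace each advance by the event in the hypothesis, and fix the times and paths. The conditions for different $j$ involve disjoint sets of iterations, so they are independent. Let $N_j\sim\Bin(t_{j+1}-t_j-1,q)$. If path $j$ has $k$ hops, all but the first must be made after iteration $t_j$. If this is possible at all, it is possible by making each hop as early as one can. So the conditions for $j$ hold with probability at most $q\pi'\Pr(N_j\ge k-1)$.

By Lemma~\ref{le:graph}(i), the sum of these probabilities over all paths ending at a given $v_{j+1}$ is at most
\[
6q\pi'\,\E\sum_{k=0}^{N_j+1}2^{k/h}\le\frac{24q\pi'\,\E2^{N_j/h}}{2^{1/h}-1}\le35q\pi'h\,e^{q(t_{j+1}-t_j)/h},
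\]
where we used $(\ln2)/h\le2^{1/h}-1\le1/h$. This bound does not depend on $v_{j+1}$, so we can sum over the paths one at a time. We then sum over the at most $T^K/K!$ choices of times:
\[
P_i\le\frac{T^K}{K!}(35q\pi'h)^Ke^{qT/h}=(35\pi'h^2)^K\frac{(qT/h)^K}{K!}e^{qT/h}\le(35\pi'h^2)^Ke^{2qT/h}.
\]

(b) Here $v_1,\dots,v_K$ alternate between $\mathcal V_1$ and $\mathcal V_2$. The concatenated paths form a walk to $i$ with at least $k_0$ hops, made in strictly increasing iterations. Its last $k_0$ hops have at most $3^{k_0}$ possible routes and $\binom T{k_0}$ possible sets of times. For each choice, all senders are nonstragglers with probability $q^{k_0}$. Hence $P_i\le\binom T{k_0}(3q)^{k_0}\le(3eqT/k_0)^{k_0}$.

\section{Proof of Lemma \ref{le:goco}}\label{ap:goco}
Decentralized gradient descent is gradient descent on a penalized loss \cite{yuanling}. In the same way, \eqref{goco} is stochastic block coordinate descent with step $\eta$ on
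\[
\Pi(\mb X)=\sum_i\phi_i(\mb x_i)+\frac\gamma{2\eta}\operatorname{tr}\big(\mb X(\mb I-\mb W)\mb X^T\big).
\]
Every block gradient $\nabla_i\Pi$ vanishes at the minimizer $\mb X^\eta$ of $\Pi$, so straggling by itself causes no fluctuation there.

The function $\Pi$ is $\mu a_{\min}$-strongly convex and $(1/\eta)$-smooth. Hence $G(\mb X)=\langle\nabla\Pi(\mb X),\mb X-\mb X^\eta\rangle$ satisfies
\begin{align}\label{Gbounds}
G(\mb X)\ge\max\Big\{\mu a_{\min}\|\mb X-\mb X^\eta\|_F^2,\ \ \eta\|\nabla\Pi(\mb X)\|_F^2,\ \ \frac{\gamma\rho}\eta\|(\mb X-\mb X^\eta)_\perp\|_F^2\Big\},
\end{align}
where the third bound comes from the penalty and the convexity of the $\phi_i$. At $\mb X^*=\mb x^*\mb 1^T$, the columns $\nabla\phi_i(\mb x^*)$ of $\nabla\Pi$ sum to zero, so $G(\mb X^*)\le\zeta\|\mb X^\eta_\perp\|_F$. With \eqref{Gbounds}, this gives
\begin{align}\label{bias}
\|\mb X^\eta_\perp\|_F\le\frac{\eta\zeta}{\gamma\rho},\qquad
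\|\mb X^*-\mb X^\eta\|_F^2\le\frac{\eta\zeta^2}{\gamma\rho\mu a_{\min}},\qquad
\|\mb X_\perp\|_F^2\le\frac{2\eta}{\gamma\rho}G(\mb X)+\frac{2\eta^2\zeta^2}{\gamma^2\rho^2}.
\end{align}

Condition on $\mb X=\mb X^t$, and write $G=G(\mb X)$ and $e_t=f(\bar{\mb x})-f^*$. The variances of the encoded gradients sum to at most $\Sigma$. By \eqref{Gbounds},
\begin{align}\label{dist}
\E\|\mb X^{t+1}-\mb X^\eta\|_F^2&\le\|\mb X-\mb X^\eta\|_F^2-2\eta qG+\eta^2q\big(\|\nabla\Pi(\mb X)\|_F^2+\Sigma\big)\nonumber\\
&\le(1-\tau)\|\mb X-\mb X^\eta\|_F^2-\frac{\eta q}2G+\eta^2q\Sigma .
\end{align}

Next, let $\mb b=\frac1n\sum_i\nabla\phi_i(\mb x_i)=\frac1n\sum_i\nabla_i\Pi(\mb X)$. The vector $\bar{\mb x}^{t+1}$ has mean $\bar{\mb x}-\eta q\mb b$. By independence across devices, its variance is at most
\[
\frac{\eta^2q}{n^2}\big(p\|\nabla\Pi(\mb X)\|_F^2+\Sigma\big)\le\frac{\eta qp}{n^2}G+\frac{\eta^2q\Sigma}{n^2}.
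\]
Smoothness and strong convexity give
\begin{align*}
\langle\mb b,\bar{\mb x}-\mb x^*\rangle&\ge\frac mne_t+\frac{\mu a_{\min}}2\|\bar{\mb x}-\mb x^*\|^2-\frac{a_{\max}L}{2n}\|\mb X_\perp\|_F^2,\\
\|\mb b\|^2&\le\frac{4m^2L}{n^2}e_t+\frac{2a_{\max}^2L^2}n\|\mb X_\perp\|_F^2 .
\end{align*}
Since $\eta Lm/n\le\eta La_{\max}\le1/4$, it follows that
\begin{align}\label{mean}
\E\|\bar{\mb x}^{t+1}-\mb x^*\|^2
&\le(1-\tau)\|\bar{\mb x}-\mb x^*\|^2-\frac{\eta qm}ne_t+\frac{3\eta qa_{\max}L}{2n}\|\mb X_\perp\|_F^2+\frac{\eta qp}{n^2}G+\frac{\eta^2q\Sigma}{n^2}\nonumber\\
&\le(1-\tau)\|\bar{\mb x}-\mb x^*\|^2-\frac{\eta qm}ne_t+\eta qc_\eta G+\frac{\eta^2q\Sigma}{n^2}+\frac{3\eta^3qa_{\max}L\zeta^2}{n\gamma^2\rho^2},
\end{align}
where the second step uses \eqref{bias}.

Let $\Upsilon_t=\E\big[\|\bar{\mb x}^t-\mb x^*\|^2+2c_\eta\|\mb X^t-\mb X^\eta\|_F^2\big]$. Adding $2c_\eta$ times \eqref{dist} to \eqref{mean} cancels $G$, and taking full expectations gives \eqref{gocostep}. Finally, $\mb X^0=\mb 0$ and $\|\mb X^\eta\|_F^2\le2n\|\mb x^*\|^2+2\|\mb X^*-\mb X^\eta\|_F^2$, so \eqref{bias} gives $\Upsilon_0\le\Upsilon$.

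\end{document}
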